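# SweepSHAP: Which Part of the Data Gets the Credit?

Claude

*Autonomous unpublished manuscript*

## Abstract

LandscapeSHAP divides the prediction of a model among the points of a persistence diagram. Milićević asked whether the prediction can also be divided among regions of the point cloud in a fair, stable and computable way. We answer this question for finite clouds in a fixed ball of $\mathbb R^d$ and bottleneck-Lipschitz models, with stability measured in the Hausdorff distance. Shapley's four axioms are incompatible with such stability: unless the prediction is constant, the Shapley value of the data points is discontinuous.

We introduce SweepSHAP, which inserts the points in the order given by a smooth Gaussian field. Given the kernel of the field, it is the only rule satisfying six axioms, in which a geometric symmetry and robustness to near-duplicates replace Shapley's Symmetry. Our main theorem states that the credit, as a signed measure in the Sobolev norm $H^{-a}$ with $a>1+d/2$, is a Lipschitz function of the cloud. The constant does not depend on the number of points or on how they were sampled. This holds for Čech and Vietoris–Rips persistence in every dimension and degree when bars are shortened by a fixed positive noise floor. For Lipschitz models on Čech landscapes it holds without a floor in the plane, and up to a logarithm in $\mathbb R^3$. The range of $a$ is optimal among all efficient rules.

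The proof rests on bounds, uniform in the number of points, for the total change of persistent homology as points are inserted. With a noise floor, SweepSHAP refines LandscapeSHAP class by class. Its heatmap can be estimated to expected uniform error $O(n^{-1/2})$ from $n+1$ persistence diagrams.

## 1 Introduction

Much of the appeal of persistent homology comes from its stability theorem. If two point clouds are close in the Hausdorff distance, then so are their persistence diagrams and their landscapes [7, 10]. The clouds may have different sizes and different densities. A Lipschitz model trained on landscapes inherits this guarantee.

One would like the explanation of a prediction to inherit it too. LandscapeSHAP [14] treats the points of a diagram as players in a cooperative game and pays each its Shapley value. This identifies the homology classes that a model relies on, but it does not locate them in the data. The second question in the Discussion of [14] asks for an axiomatic allocation to regions of the cloud that is stable, fair and computable. The same paper suggests that such an allocation should pass through the credit of the individual classes.

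The obvious candidate makes the data points the players and keeps the Shapley value. It cannot be stable. Recording a point twice, with a tiny error, barely changes the diagram of any subcloud, yet it moves a fixed amount of credit across the cloud. We therefore need a different rule.

### Our contributions

Let $\Omega\subset\mathbb R^d$ be a closed ball, and let $F(X)$ be the prediction of a bottleneck-Lipschitz model on a finite cloud $X\subset\Omega$, minus its prediction on the empty diagram. We allow a *noise floor* $\rho\ge0$, meaning that every bar is shortened by $\rho$ at both ends before the model sees it. This is a continuous version of the removal of short bars in the experiments of [14].

We begin with the obstruction.

**Theorem (Theorem 3.1).** *If $F$ is not identically zero, the Shapley value of the data points is discontinuous in the Hausdorff distance, even when tested against smooth functions.*

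Our rule draws a Gaussian field $u$ with a Matérn kernel $\kappa$ of order $a$. It inserts the points of $X$ in decreasing order of $u$, and pays each point its expected marginal contribution $\psi_x$. We call this rule *SweepSHAP* and write $\Psi_X=\sum_x\psi_x\delta_x$. It is the Owen–Shapley spatial value [15, 19] in the feature space of $\kappa$, and it has a uniqueness theorem of its own.

**Theorem (Theorem 3.4).** *Among rules defined on all games whose players lie in an infinite-dimensional Hilbert space, this value is the only one satisfying Efficiency, Linearity, Null player, Positivity, Angular symmetry and Cloning.*

The Shapley value satisfies the first five axioms. The sixth asks that a near-duplicate of one player have almost no effect on the others.

Our main result concerns the Sobolev norm $\|\cdot\|_{-a}$. This norm controls the credit of every region described by a smooth weight function. It also controls the heatmap $\kappa*\Psi_X$ uniformly.

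**Theorem (Theorem 5.4).** *Let $a>1+d/2$. For all nonempty finite $X,Y\subset\Omega$,*
$$\|\Psi_X-\Psi_Y\|_{-a}\le C\,d_H(X,Y),$$
*with $C$ independent of $X$ and $Y$, in each of the following cases.*

- *(a) $\rho>0$, for the Čech or Vietoris–Rips filtration, in any dimension and degree.*
- *(b) $\rho=0$ and $d\le2$, for a Lipschitz model on finitely many coordinates of the Čech landscape.*

For the models in (b) we obtain the modulus $\varepsilon\log(1/\varepsilon)$ when $d=3$, and $\varepsilon^{2/(d-1)}$ when $d\ge4$. If $a\le1+d/2$ and $F\not\equiv0$, no efficient rule is Lipschitz (Proposition 5.5). In cases (a) and (b) the credit extends to all compact sets, and it depends only on the shape and not on the sampling density (Corollary 5.6).

The classical stability theorem is not enough for our proof, because a small perturbation can change the order of insertion. We need to bound the sum of *all* changes along a sweep.

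**Theorem (Theorems 4.2 and 4.3).** *Insert any number of points of $\Omega$ in any order. If $\rho>0$, the bottleneck distances between consecutive diagrams have a bounded sum. Without a floor, the Čech persistent Betti number $\beta^{m-\tau,m+\tau}$ has total variation $O(\tau^{-(d-1)/2})$ for fixed $m>0$ and $0<\tau\le m$. Neither bound depends on the number of points.*

The exponent $(d-1)/2$ is sharp. Since $\tau^{-1/2}$ is integrable at $0$, the plane needs no floor.

Finally, for $\rho>0$ we construct a stable joint allocation to data points and classes whose marginals are SweepSHAP and LandscapeSHAP (Theorem 6.1). We also give a sampling algorithm that uses one diagram per sample, with an error bound independent of the size of the cloud (Theorem 6.2).

Section 2 collects background. Section 3 defines the rule and proves uniqueness. Section 4 proves the variation bounds, and Section 5 derives stability from them. Section 6 treats individual classes and computation, and Section 7 lists open questions.

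### Related works

**Explainable TDA.** The stability results of [14] concern diagram points. The persistence heatmaps of Bubenik, Wagner and Yadav [8] do reach the data. They average representative cycles over added noise, sum to the expected prediction on the noisy data, and are Lipschitz in a parameter vector of fixed length. SweepSHAP sums to the prediction on the given data and compares clouds of different sizes. Shapley homology [23] scores data points by their absolute marginal effects on a Betti number at one scale.

**Spatial values.** Ordering players along a random direction is due to Owen [15] and Shapley [19], and it gives a random-order value in Weber's sense [22]. Peters and Zarzuelo [16] axiomatized this index in the plane; see also [2]. Angular symmetry is modeled on their positional invariance and continuity conditions. Our characterization uses a different set of axioms and has no restriction on the dimension. Cloning is a game-theoretic form of the class continuity of Berriaud and Wattenhofer [5].

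**Steiner points and random masks.** Integration by parts is the classical way to show that the Steiner point of a convex body is Lipschitz; see [21] for the Gaussian form. We apply this idea to the Lovász extension [13] of a game. The resulting estimator resembles RISE [17], which correlates random masks with the output of a model.

**Counting bars.** Bounds on the number of long bars in a single diagram go back to [12], with refinements for samples of manifolds in [3]. As in [12], we compare with a coarse complex. Our bounds concern an entire increasing sequence of clouds.

## 2 Preliminaries

This section fixes notation and states the results that we use.

### 2.1 Shapley values

A *game* on a finite set $P$ is a function $v:2^P\to\mathbb R$ with $v(\varnothing)=0$. Given an ordering of $P$, let $S_x$ be the set of players before $x$. The *marginal contribution* of $x$ is $v(S_x\cup\{x\})-v(S_x)$. Its mean under a uniformly random ordering is the *Shapley value* $\varphi_x(v)$. This is the only rule on all games on $P$ that satisfies Efficiency, Symmetry, Linearity and Null player [18].

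Given $u:P\to\mathbb R$, list the players so that $u(x_1)\ge\dots\ge u(x_N)$, and put $S_j=\{x_1,\dots,x_j\}$. The *Lovász extension* of $v$ is
$$\hat v(u)=\sum_{j=1}^N u(x_j)\big(v(S_j)-v(S_{j-1})\big).$$
It is continuous and piecewise linear. When the values of $u$ are distinct, $\partial_x\hat v(u)$ is the marginal contribution of $x$. For any $A\ge\max|u|$, integrating $v(\{u>t\})=\sum_j\mathbf 1_{\{t<u(x_j)\}}(v(S_j)-v(S_{j-1}))$ gives
$$\hat v(u)=\int_{-A}^{A}v(\{u>t\})\,dt-A\,v(P).\tag{1}$$

### 2.2 Persistent homology

Throughout, $\Omega\subset\mathbb R^d$ is a closed ball of radius $R>0$, and a *cloud* is a finite subset of $\Omega$. We use reduced homology over a field $\mathbf k$ in a fixed degree $p\ge0$.

For a cloud $S$, the complex $\mathcal K_r(S)$ consists of the subsets that fit in a closed ball of radius $r$ (Čech), or that have diameter at most $r$ (Vietoris–Rips). It is empty for $r<0$. By the nerve theorem, the Čech filtration has the same persistent homology as the unions of $r$-balls and as the alpha filtration.

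Let $D(S)$ be the diagram, and let $\beta^{s,t}(S)$ be the rank of $\tilde H_p(\mathcal K_s(S))\to\tilde H_p(\mathcal K_t(S))$. All bars lie in $[0,2R]$, and $D(S)$ is empty when $|S|\le1$. For nonempty clouds, the stability theorem [10] gives
$$d_B(D(S),D(S'))\le2\,d_H(S,S'),$$
where $d_B$ and $d_H$ are the bottleneck and Hausdorff distances.

We use one consequence of the induced matching theorem [4]. If the kernel and cokernel of a morphism of pointwise finite-dimensional persistence modules have no bar longer than $\eta$, then the two diagrams are within bottleneck distance $\eta$.

The diagram $D^\rho(S)$ is obtained by replacing each bar $[s,t)$ with $[s+\rho,t-\rho)$ and discarding empty bars. This operation does not increase bottleneck distances, and it moves a diagram by at most $\rho$. The landscape [7] of $D^\rho(S)$ is zero for $m\le\rho$, and otherwise it is
$$\lambda(k,m)=\int_\rho^m\mathbf 1_{\{\beta^{m-\tau,m+\tau}(S)\ge k\}}\,d\tau.\tag{2}$$

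A *model* is a real function $G$ on finite diagrams that is $L$-Lipschitz for $d_B$. A *landscape model* has the form $G=f\circ\Lambda$. Here $\Lambda$ records $\lambda(k,m)$ for $k\le K$ and $m$ in a finite grid $M$, and $f$ is $L_f$-Lipschitz for the $1$-norm. In this case we may take $L=L_fK|M|$.

### 2.3 Gaussian fields

Fix $a>1+d/2$, and let $u$ be the centered Gaussian field with the Matérn covariance
$$\kappa(x,y)=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\langle x-y,\omega\rangle}(1+|\omega|^2)^{-a}\,d\omega.$$
The kernel is strictly positive definite and invariant under rigid motions. The field has $C^1$ sample paths, and $\|u\|_{C^1(\Omega)}$ has finite moments of all orders [1, Chapters 1 and 2].

The reproducing kernel Hilbert space of $\kappa$ is the Sobolev space $H^a(\mathbb R^d)$. The dual norm of a finite signed measure $\mu$ satisfies
$$\|\mu\|_{-a}^2=\iint\kappa\,d\mu\,d\mu,\qquad\Big|\int\zeta\,d\mu\Big|\le\|\zeta\|_{H^a}\|\mu\|_{-a}.$$

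## 3 Point clouds as cooperative games

In this section we show that the Shapley value is unstable, define its replacement, and characterize that replacement.

### 3.1 Coalitions of data points

For a model $G$ and a floor $\rho\ge0$, put
$$F(S)=G(D^\rho(S))-G(\varnothing).$$
Then $|F|\le LR$, the function $F$ vanishes on singletons, and $|F(S)-F(S')|\le2L\,d_H(S,S')$ for nonempty clouds. The restriction of $F$ to the subsets of a cloud $X$ is a game, which we denote by $v_X$.

**Theorem 3.1.** *Suppose that $F\not\equiv0$. There are clouds $Y_k\to X$ in the Hausdorff distance and a smooth function $\zeta$ such that $\sum_y\zeta(y)\varphi_y(v_{Y_k})$ does not converge to $\sum_x\zeta(x)\varphi_x(v_X)$.*

*Proof.* Choose $X$ of minimum size $n$ with $F(X)\ne0$. Then $n\ge2$, and $F$ vanishes on all proper subsets of $X$. Each point therefore receives $F(X)/n$.

Fix $y\in X$ and add a point $y'\to y$. By continuity of $F$, the game converges to one in which a coalition is worth $F(X)$ if it contains $X\setminus\{y\}$ and at least one of $y,y'$, and is worth $0$ otherwise. In that game $y$ contributes only when it is next to last and $y'$ is last. This has probability $1/(n(n+1))$, and the same holds with the roles exchanged. So the total credit near $y$ tends to $2F(X)/(n(n+1))$, which differs from $F(X)/n$. Take $\zeta$ equal to $1$ near $y$ and to $0$ near the other points. ∎

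By Shapley's theorem, every rule that satisfies his four axioms on all games has this defect.

### 3.2 SweepSHAP

**Definition 3.2.** Let $v$ be a game on a cloud $X$. Order $X$ by decreasing values of $u$, which are almost surely distinct, and put
$$\psi_x(v)=\mathbb E\big[v(S_x\cup\{x\})-v(S_x)\big],\qquad\Psi(v)=\sum_{x\in X}\psi_x(v)\,\delta_x.$$
The *SweepSHAP measure* of $X$ is $\Psi_X=\Psi(v_X)$. Its *heatmap* is $h_X(z)=\sum_x\psi_x(v_X)\kappa(x,z)$.

The marginal contributions telescope, so $\Psi_X$ has total mass $F(X)$. The construction commutes with rigid motions. If the values $u(x)$ were independent, we would recover the Shapley value.

### 3.3 Uniqueness

Let $\mathcal H$ be an infinite-dimensional real Hilbert space. A *spatial rule* assigns credits $\psi_x(v)$ to the players of every game on every finite set $P\subset\mathcal H$.

The *sweep rule* orders the players by decreasing $\langle\theta,x\rangle$, where $\theta$ is a standard Gaussian vector in the span of $P$, and pays expected marginal contributions. Under the embedding $x\mapsto\kappa(x,\cdot)$ of $\Omega$ in $H^a$, this is exactly Definition 3.2.

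**Definition 3.3.** We consider the following axioms for a spatial rule.

- **Efficiency.** The credits sum to $v(P)$.
- **Linearity.** The credits are linear in $v$.
- **Null player.** A player who never changes the value of a coalition receives $0$, and deleting that player does not change the other credits.
- **Positivity.** All credits in a monotone game are nonnegative.
- **Angular symmetry.** The credit of $x$ is determined by the game and the angles $\angle yxz$, regardless of the names of the players. It is continuous in these angles.
- **Cloning.** Add a substitute $y'$ for a player $y$, so that the new game $v'$ evaluates a coalition after replacing $y'$ by $y$. Then $\psi_x(v')\to\psi_x(v)$ as $y'\to y$, for every original player $x\ne y$.

The Shapley value ignores positions, and it satisfies the first five axioms.

**Theorem 3.4.** *The sweep rule is the only spatial rule that satisfies all six axioms.*

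*Proof.* The sweep rule clearly satisfies the first four. The predecessors of $x$ are the players $y$ with $\langle\theta,(y-x)/|y-x|\rangle>0$. The law of this set is a continuous function of the angles at $x$, which gives Angular symmetry. The probability that $x$ falls between $y$ and $y'$ tends to $0$ as $y'\to y$, which gives Cloning.

Now let $\psi$ satisfy the axioms. For a list $E$ of unit vectors, possibly with repetitions, let $\gamma(E)$ be the credit of $x$ in the game $\mathbf 1_{\{S\ne\varnothing\}}$ when the other players lie in the directions $E$ from $x$. The function $\gamma$ is well defined, nonnegative, continuous and symmetric in its arguments. It is invariant under orthogonal maps, and $\gamma(\varnothing)=1$.

Cloning another player along its ray from $x$ gives
$$\gamma(E,e,e)=\gamma(E,e).\tag{3}$$
Next clone $x$ itself at $x+\varepsilon e$. The other credits converge to their old values as $\varepsilon\to0$. Efficiency and continuity then give
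$$\gamma(E,e)+\gamma(E,-e)=\gamma(E).\tag{4}$$
Together, (3) and (4) imply $\gamma(E,e,-e)=0$.

Fix a list $E_0$ in a subspace $\mathbb R^n\subset\mathcal H$. Let $\mathbb F\subset\mathbb R$ be a countable field containing the coordinates of its vectors. By (4) and Kolmogorov's extension theorem, there are random signs $s(z)$, for $z\in\mathbb F^n\setminus\{0\}$, such that
$$\Pr\big(s(z_1)=\sigma_1,\dots,s(z_k)=\sigma_k\big)=\gamma\Big(\frac{\sigma_1z_1}{|z_1|},\dots,\frac{\sigma_kz_k}{|z_k|}\Big).$$
Since $\gamma(e,-e)=0$, almost surely $s(-z)=-s(z)$ and $s(cz)=s(z)$ for all positive $c\in\mathbb F$. Let $\Pi=\{z:s(z)=1\}$.

Apply Efficiency to three distinct players $0$, $z$ and $z+z'$. It says that the events
$$\{z,\ z+z'\}\subset\Pi,\qquad\{-z,\ z'\}\subset\Pi,\qquad\{-z-z',\ -z'\}\subset\Pi$$
have total probability $1$. They are almost surely disjoint, so one of them occurs. If $z,z'\in\Pi$, it must be the first. Thus $\Pi$ is almost surely closed under addition.

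It follows that $0$ is not a convex combination of elements of $\Pi$ with coefficients in $\mathbb F$. A finite system of linear inequalities over $\mathbb F$ that has a real solution also has a solution in $\mathbb F$. Hence $0\notin\operatorname{conv}\Pi$, and there is a unit vector $\theta$ with $\langle\theta,z\rangle\ge0$ on $\Pi$. Consequently $s(z)=\operatorname{sign}\langle\theta,z\rangle$ whenever $\langle\theta,z\rangle\neq0$.

Since $\mathbb F^n$ is dense, $\theta$ is unique and is a measurable function of the signs. Its law is invariant under rational orthogonal matrices, which are dense in $O(n)$. So $\theta$ is uniform on the sphere, and
$$\gamma(E_0)=\Pr\big(\langle\theta,e\rangle>0\text{ for all }e\in E_0\big).$$
Replacing $\theta$ by $-\theta$, this is the probability that $x$ comes first in the sweep.

Thus $\psi$ agrees with the sweep rule on $\mathbf 1_{\{S\ne\varnothing\}}$ for every player set. By Null player, the two rules agree on the games $\mathbf 1_{\{S\cap T\ne\varnothing\}}$ with $\varnothing\ne T\subset P$. These games form a basis, so Linearity finishes the proof. ∎

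## 4 Persistent homology has bounded variation

This section bounds the quantity
$$V(F)=\sup\sum_j|F(S_j)-F(S_{j-1})|,$$
where the supremum is over all finite increasing chains of clouds. By the triangle inequality, it suffices to consider chains $S_j=\{x_1,\dots,x_j\}$ that start from $S_0=\varnothing$.

### 4.1 Counting bars along a chain

For a sequence $P=(0=P_0\to P_1\to\dots\to P_N)$ of finite-dimensional vector spaces, put
$$b(P)=\sum_j\dim\operatorname{coker}(P_{j-1}\to P_j).$$
This is the number of bars of $P$ in the direction of insertion.

**Lemma 4.1.** *The dimensions of all kernels and cokernels of the maps $P_{j-1}\to P_j$ sum to at most $2b(P)$. If $P$ is a subquotient of $Q$, then $b(P)\le b(Q)$. In particular, this holds if $P$ is the image of a morphism that factors through $Q$.*

*Proof.* The total dimension of the cokernels minus that of the kernels is $\dim P_N\ge0$. This proves the first statement. For the second, extend the sequences constantly and view them as graded modules over $\mathbf k[z]$. Then $b$ is the minimum number of generators. Over a principal ideal domain, this number does not increase on passing to submodules or quotients. ∎

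### 4.2 Diagrams with a noise floor

**Theorem 4.2.** *Let $\rho>0$ and $n=(1+4R/\rho)^d$. For either filtration and every increasing chain of clouds,*
$$\sum_jd_B\big(D^\rho(S_{j-1}),D^\rho(S_j)\big)\le4R\,n^{p+1}.$$
*In particular, $V(F)\le4LR\,n^{p+1}$.*

*Proof.* Partition $\Omega$ into at most $n$ sets of diameter at most $\rho$. Let $\pi(x_i)$ be the first point of the chain that lies in the same set as $x_i$. Then $\pi(S_j)\subset S_j$ and $|\pi(S_j)|\le n$. Define
$$P_j(r)=\operatorname{im}\big(\tilde H_p(\mathcal K_{r-\rho}(S_j))\to\tilde H_p(\mathcal K_{r+\rho}(S_j))\big).$$
As a module in $r$, this has diagram $D^\rho(S_j)$, and it vanishes outside $[0,2R]$.

If $\sigma\in\mathcal K_{r-\rho}(S_j)$, then $\sigma\cup\pi(\sigma)\in\mathcal K_{r+\rho}(S_j)$. So $\pi$ is contiguous to the inclusion. The map defining $P_j(r)$ therefore factors through $\tilde H_p(\mathcal K_{r+\rho}(\pi S_j))$, compatibly with increasing $j$. These homology groups form a subquotient of the corresponding sequence of $p$-chains, which has at most $n^{p+1}$ generators. By Lemma 4.1,
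$$b(P_\bullet(r))\le n^{p+1}\quad\text{for every }r.\tag{5}$$

Let $\eta_j$ be the integral over $r$ of the dimension of the kernel plus that of the cokernel of $P_{j-1}(r)\to P_j(r)$. Lemma 4.1 and (5) give $\sum_j\eta_j\le2R\cdot2n^{p+1}$. No bar of this kernel or cokernel is longer than $\eta_j$. The induced matching theorem now gives $d_B(D^\rho(S_{j-1}),D^\rho(S_j))\le\eta_j$. ∎

### 4.3 Landscapes without a noise floor

The preceding bound blows up as $\rho\to0$. For unions of balls we can do much better, because changes of topology are confined to thin sets. Below, $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

**Theorem 4.3.** *For the Čech filtration, $0<\tau\le m$, and every increasing chain of clouds,*
$$\sum_j\big|\beta^{m-\tau,m+\tau}(S_j)-\beta^{m-\tau,m+\tau}(S_{j-1})\big|\le C_d\Big(1+\frac Rm\Big)^d\Big(\frac m\tau\Big)^{(d-1)/2}.$$

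*Proof.* **Step 1: polyhedral balls.** Put $\ell=\sqrt{m\tau}\le m$, and tile $\mathbb R^d$ by a grid of closed cubes of diameter $\ell$. Let $q(y)$ be the sum of the piecewise linear interpolants of $y_1^2,\dots,y_d^2$ on this grid. Then $q$ is convex. On a cube $Q$ with center $c_Q$, it is affine with gradient $2c_Q$. Define
$$g_i(y)=q(y)-2\langle x_i,y\rangle+|x_i|^2-m^2.$$
Since $0\le q(y)-|y|^2\le\ell^2/4$, we have
$$0\le g_i(y)-\big(|y-x_i|^2-m^2\big)\le\ell^2/4.\tag{6}$$

Thus $\{g_i<0\}$ contains the closed ball of radius $m-\tau$ about $x_i$, and it lies in the ball of radius $m+\tau$. Both inclusions have slack. We may therefore perturb the $x_i$ slightly in the definition of $g_i$, and we keep the same notation.

Let $U_j=\bigcup_{i\le j}\{g_i<0\}$. The map defining $\beta^{m-\tau,m+\tau}(S_j)$ factors through $\tilde H_p(U_j)$. By Lemma 4.1 and the exact sequence of a pair, the sum in the theorem is at most $2\sum_j\dim H_p(U_j,U_{j-1})$.

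Take a large box of grid cubes whose interior contains the closure of $U_N$, and let $Z_j$ be the complement of $U_j$ in this box. Alexander duality [20, §6.2] and excision give
$$H_p(U_j,U_{j-1})\cong H^{d-p}(Z_{j-1},Z_j).$$

**Step 2: critical pairs.** Each set $Q\cap Z_{j-1}$ is a convex polytope. The faces of these polytopes form a polyhedral complex, and $g_j$ is affine on its cells. Perturbing the centers in order, we arrange that $g_j$ takes distinct nonzero values at the vertices. Note that $Z_j=Z_{j-1}\cap\{g_j\ge0\}$.

We use the piecewise linear Morse lemma [6, §2]. As the level decreases past a vertex $y$, the superlevel set changes, up to homotopy, by coning off the ascending link of $y$. There are no other changes. Hence $\dim H^{*}(Z_{j-1},Z_j)$ is at most the sum of the total reduced Betti numbers of the ascending links of the vertices with $g_j(y)<0$.

For such a vertex, let $J=\{j\}\cup\{i<j:g_i(y)=0\}$. Its ascending link is homotopy equivalent to
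$$\mathcal A_y=\big\{z:\ g_j'(y;z)\ge1,\ \ g_i'(y;z)\ge0\text{ for }i\in J\setminus\{j\}\big\},$$
where the directional derivatives are
$$g_i'(y;z)=\max_{Q\ni y}2\langle c_Q-x_i,z\rangle.$$
The set $\mathcal A_y$ meets the tangent cone of each cube at $y$ in a convex polyhedron. There are at most $2^d$ such cubes, so its total reduced Betti number is at most $C_d$ by the nerve theorem.

Call $(j,y)$ *regular* if some vector $w$ satisfies $\langle c_Q-x_i,w\rangle\ge0$ for all $Q\ni y$ and $i\in J$, with strict inequality for $i=j$. Call it *critical* otherwise. In the regular case, scale $w$ so that $2\langle c_Q-x_j,w\rangle\ge1$ for all $Q\ni y$. The formula for $g_i'$ then shows that $\mathcal A_y$ is star-shaped about $w$, so it contributes nothing. It remains to count the critical pairs.

**Step 3: critical pairs are sparse.** Let $(j,y)$ be critical, and let $\sigma$ be the smallest closed face of the grid containing $y$. Every cube containing $y$ contains $\sigma$. If some $y'\in\sigma\cap Z_{j-1}$ had $g_j(y')>g_j(y)$, then $w=y'-y$ would make the pair regular. So $y$ maximizes $g_j$ on $\sigma\cap Z_{j-1}$.

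In particular, $\sigma$ meets $Z_{j-1}$ and misses $Z_j$. The face $\sigma$ therefore determines $j$, and then it determines $y$. We conclude that
$$\text{at most }C_d\text{ critical pairs have }y\text{ in any given ball of radius }\ell.\tag{7}$$

**Step 4: critical pairs lie near hyperplanes.** We first record three facts about a critical pair $(j,y)$.

First, $0$ is in the convex hull of the vectors $c_Q-x_i$ with $Q\ni y$ and $i\in J$, since otherwise a separating vector would make the pair regular. By Carathéodory's theorem, there are convex weights $\alpha_i$, $i\in J$, with
$$\Big|\sum_i\alpha_i(y-x_i)\Big|\le\frac\ell2,\qquad\max_i\alpha_i\ge\frac1{d+1}.\tag{8}$$
Second, (6) gives $|y-x_i|\ge\sqrt3\,m/2$ for every $i<j$. Third, writing $e=y'-y$ and expanding the squares in (6), we get
$$g_i(y')\ge g_i(y)\ \text{ and }\ |e|\ge\ell\quad\Longrightarrow\quad\langle e,y-x_i\rangle\ge-|e|^2.\tag{9}$$

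We now assign a unit vector $\nu_y$ to critical pairs of two types.

*Type 1: $|y-x_j|\ge m/2$.* Choose $i_0$ with $\alpha_{i_0}\ge1/(d+1)$, and let $\nu_y$ be the direction of $y-x_{i_0}$. Order the critical pairs lexicographically by $(j,g_j(y))$. If $(j',y')$ comes later than $(j,y)$, then $g_i(y')\ge g_i(y)$ for every $i\in J$. When $|e|\ge\ell$, (8) and (9) give
$$-|e|^2\le\langle e,y-x_{i_0}\rangle\le(d+1)\big(\tfrac12\ell|e|+|e|^2\big).$$
Since $|y-x_{i_0}|\ge m/2$, it follows that
$$|\langle e,\nu_y\rangle|\le4(d+1)|e|^2/m.\tag{10}$$

*Type 2: $|y-x_j|<m/2$.* Then $|x_j-x_i|>m/3$ for all $i<j$. So this type occurs for at most $C_d(1+R/m)^d$ values of $j$. Fix one of them. Pairs with $J=\{j\}$ satisfy $|y-x_j|\le\ell/2$ by (8), so there are at most $C_d$ of them by (7). We set these aside.

For every other pair, let $\nu_y$ be the direction of $y-x_i$ for some $i\in J\setminus\{j\}$. For two such pairs with the same $j$ and with $|e|\ge\ell$, we may apply (9) in both directions. This gives
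$$\langle e,\nu_y\rangle\ge-2|e|^2/m,\qquad\langle e,\nu_{y'}\rangle\le2|e|^2/m.\tag{11}$$

**Step 5: counting.** Cover the unit sphere by $C_d$ caps of radius $1/4$. Partition space into cubes of diameter $m/(16(d+1))$. Group the pairs by their type, the cap containing $\nu_y$, and the cube containing $y$. For type 2, group them also by $j$. There are at most $C_d(1+R/m)^d$ nonempty groups.

Let $\nu$ be the center of the cap of a group. By (10) or (11), any two points of the group with $|e|\ge\ell$ satisfy $|\langle e,\nu\rangle|\le|e|/2$. Projection onto $\nu^\perp$ therefore sends an $\ell$-separated subset of the group injectively to an $(\ell/2)$-separated subset of a $(d-1)$-dimensional ball of radius $m$. Such a subset has at most $C_d(m/\ell)^{d-1}$ elements. By (7), the whole group satisfies a bound of the same form. Since $m/\ell=(m/\tau)^{1/2}$, the theorem follows. ∎

**Corollary 4.4.** *For a landscape model on the Čech filtration and any $\rho\ge0$,*
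$$V(F)\le C_dL_f\sum_{m\in M,\ m>\rho}\Big(1+\frac Rm\Big)^d\int_\rho^m\Big(\frac m\tau\Big)^{(d-1)/2}d\tau.$$
*In particular, $V(F)<\infty$ when $\rho=0$ and $d\le2$.*

*Proof.* Combine (2) and Theorem 4.3 with $\sum_k|\mathbf 1_{\{\beta\ge k\}}-\mathbf 1_{\{\beta'\ge k\}}|\le|\beta-\beta'|$. ∎

**Example 4.5.** The exponent in Theorem 4.3 is attained for $p=d-1\ge1$, when $\Omega$ is large enough to contain the following cloud. For small $\tau$, let $h^2=20m\tau$ and $t^2=(m-\tau)^2-(d-2)h^2/4$. Take
$$S=\big(h\mathbb Z^{d-1}\cap[0,m]^{d-1}\big)\times\{-t,t\}.$$
Its points are the corners of $\lfloor m/h\rfloor^{d-1}$ boxes. The balls of radius $m-\tau$ cover the boundary of each box. The center of each box has squared distance $(m-\tau)^2+5m\tau>(m+\tau)^2$ from $S$. So the boundaries remain independent at radius $m+\tau$, and $\beta^{m-\tau,m+\tau}(S)\ge\lfloor m/h\rfloor^{d-1}$.

## 5 Stability

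We now turn bounded variation into stability of the credit. Write $A=\sup_\Omega|u|$, and let $B$ be the Lipschitz constant of $u$ on $\Omega$. Put
$$c_A=(\mathbb EA^2)^{1/2},\qquad c_B=(\mathbb EB^2)^{1/2}.$$
These constants depend only on $a$, $d$ and $R$.

### 5.1 Credit as a covariance

**Lemma 5.1.** *For a game $v$ on a cloud $X$ and every $z$,*
$$\sum_x\psi_x(v)\kappa(x,z)=\mathbb E[u(z)\hat v(u)].\tag{12}$$
*If $v'$ is a game on another cloud, then*
$$\|\Psi(v)-\Psi(v')\|_{-a}\le\big(\mathbb E|\hat v(u)-\hat v'(u)|^2\big)^{1/2}.$$

*Proof.* The function $\hat v$ is Lipschitz, the vector $(u(x))_{x\in X}$ is nondegenerate, and $\psi_x(v)=\mathbb E\,\partial_x\hat v(u)$. So (12) is Gaussian integration by parts.

Let $\mu=\Psi(v)-\Psi(v')$ and $\xi=\int u\,d\mu$. Then $\mathbb E\xi^2=\|\mu\|_{-a}^2$. Integrating (12) against $\mu$, for both games, gives
$$\|\mu\|_{-a}^2=\mathbb E\big[\xi\,(\hat v(u)-\hat v'(u))\big].$$
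Now apply the Cauchy–Schwarz inequality. ∎

**Corollary 5.2.** *For two games on the same cloud, $\|\Psi(v)-\Psi(v')\|_{-a}\le3c_A\max_S|v(S)-v'(S)|$.*

*Proof.* Apply Lemma 5.1 and (1). ∎

### 5.2 Perturbing the cloud

A superlevel set of $u$ in $X$ need not be close to the corresponding set in a nearby cloud $Y$. The next lemma shows that their predictions are nevertheless close on average over the level.

**Lemma 5.3.** *Suppose that $V(F)<\infty$. If $X,Y$ are nonempty clouds and $\varepsilon=d_H(X,Y)$, then*
$$|\hat v_X(u)-\hat v_Y(u)|\le\big(10LA+2V(F)B\big)\varepsilon.$$

*Proof.* We may assume that $\eta=B\varepsilon>0$. Let $X_t=X\cap\{u>t\}$ and $Y_t=Y\cap\{u>t\}$. Define
$$W_t=X_t\cup Y_t,\qquad X_t'=X_t\cup Y_{t+\eta}.$$

Every point of $Y_{t+\eta}$ is within $\varepsilon$ of a point of $X$, and that point lies in $X_t$. So $X_t$ and $X_t'$ are either both empty or within Hausdorff distance $\varepsilon$. In both cases,
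$$|F(X_t)-F(X_t')|\le2L\varepsilon.$$

Next, $W_{t+\eta}\subset X_t'\subset W_t$. For fixed $t$, the sets $X'_{t+j\eta}$ and $W_{t+j\eta}$, $j\in\mathbb Z$, therefore interlace in a single chain. Hence
$$\sum_{j\in\mathbb Z}\big|F(W_{t+j\eta})-F(X'_{t+j\eta})\big|\le V(F).$$
Integrating over $t\in[0,\eta)$ gives $\int_{\mathbb R}|F(W_t)-F(X_t')|\,dt\le\eta V(F)$.

The same estimates hold with $X$ and $Y$ exchanged, and $W_t$ is symmetric in the two clouds. Thus
$$\int_{-A}^A|F(X_t)-F(Y_t)|\,dt\le8LA\varepsilon+2\eta V(F).$$
The remaining term in (1) contributes $A|F(X)-F(Y)|\le2LA\varepsilon$. ∎

**Theorem 5.4.** *Let $a>1+d/2$, let $X,Y$ be nonempty clouds, and put $\varepsilon=d_H(X,Y)$. Suppose that either*

- *(a) $\rho>0$; or*
- *(b) $\rho=0$, $d\le2$, and $G$ is a landscape model on the Čech filtration.*

*Then $V(F)<\infty$ and*
$$\|\Psi_X-\Psi_Y\|_{-a}\le\big(10c_AL+2c_BV(F)\big)\varepsilon.\tag{13}$$
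*If $\rho=0$ and $0<\varepsilon\le1/2$, we also have*
$$\|\Psi_X-\Psi_Y\|_{-a}\le C\cdot\begin{cases}\varepsilon\log(1/\varepsilon)&\text{for Čech landscape models with }d=3,\\ \varepsilon^{2/(d-1)}&\text{for Čech landscape models with }d\ge4,\\ \varepsilon^{1/(1+d(p+1))}&\text{for every model and either filtration.}\end{cases}$$
*The constant $C$ depends only on $a,d,p,R$ and the model.*

*Proof.* The variation is finite by Theorem 4.2 in case (a), and by Corollary 4.4 in case (b). Lemmas 5.1 and 5.3 then give (13).

For the remaining bounds, let $F_\rho$ denote the same model with an auxiliary floor $\rho\in(0,1)$. Then $|F_\rho-F_0|\le L\rho$. Corollary 5.2 and (13) show that the measures for $F_0$ satisfy
$$\|\Psi_X-\Psi_Y\|_{-a}\le6c_AL\rho+\big(10c_AL+2c_BV(F_\rho)\big)\varepsilon.$$
In the three cases, $V(F_\rho)$ is at most a constant times $1+\log(1/\rho)$, $\rho^{-(d-3)/2}$ and $\rho^{-d(p+1)}$, respectively. Take $\rho=\varepsilon$, $\rho=\varepsilon^{2/(d-1)}$ and $\rho=\varepsilon^{1/(1+d(p+1))}$. ∎

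Since $|h_X(z)-h_Y(z)|\le\kappa(z,z)^{1/2}\|\Psi_X-\Psi_Y\|_{-a}$, bounds of the same form hold for the heatmaps in the uniform norm.

### 5.3 Sharpness

No choice of rule can improve the range of Sobolev norms in Theorem 5.4.

**Proposition 5.5.** *Let $F\not\equiv0$ and $a'\le1+d/2$. Suppose that each cloud $X$ is assigned a signed measure $\mu_X$ on $X$ of total mass $F(X)$. Then $X\mapsto\mu_X$ is not Lipschitz from the Hausdorff distance to $H^{-a'}$.*

*Proof.* By continuity, some cloud $X$ in the interior of $\Omega$ has $F(X)\ne0$. Choose $x_0\in X$ with mass $c\ne0$. Let $Y=X+\varepsilon e$ for a unit vector $e$. Let $\chi$ be a smooth compactly supported cutoff that is even about $x_0$, equals $1$ near $x_0$, and vanishes near the rest of $X$.

The integral $\int\langle e,\omega\rangle^2(1+|\omega|^2)^{-a'}d\omega$ diverges. So the functional $\zeta\mapsto\partial_e\zeta(x_0)$ is unbounded in the $H^{a'}$ norm. Multiplying by $\chi$ and taking the odd part about $x_0$ are bounded operations that preserve this functional. For any $T>0$, we can therefore find a smooth $\zeta$ supported in $\operatorname{supp}\chi$ with
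$$\|\zeta\|_{H^{a'}}\le1,\qquad\zeta(x_0)=0,\qquad\partial_e\zeta(x_0)\ge T.$$

For small $\varepsilon$, the function $\zeta-\zeta(x_0+\varepsilon e)\chi$ vanishes on $Y$ and on $X\setminus\{x_0\}$. Its norm is at most $1+O(\varepsilon)$. Testing $\mu_X-\mu_Y$ against it gives
$$\liminf_{\varepsilon\to0}\varepsilon^{-1}\|\mu_X-\mu_Y\|_{-a'}\ge|c|T.$$
Since $T$ is arbitrary and $d_H(X,Y)\le\varepsilon$, the claim follows. ∎

### 5.4 Credit for a compact set

**Corollary 5.6.** *In cases (a) and (b), SweepSHAP extends uniquely to nonempty compact sets $T\subset\Omega$ so that (13) still holds. The extension $\Psi_T$ is a signed measure on $T$ with total variation at most $V(F)$.*

*Let $X_N$ consist of $N\ge2$ independent samples from a probability measure $\mu$ with support $T$. Suppose that, for some $c,b>0$, every ball of radius $r\le1$ centered in $T$ has mass at least $cr^b$. Then*
$$\mathbb E\|\Psi_{X_N}-\Psi_T\|_{-a}=O\big((\log N/N)^{1/b}\big).$$

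*Proof.* Each sweep is an increasing chain, so $\sum_x|\psi_x(v_X)|\le V(F)$. If finite subsets of $T$ converge to $T$, their measures are Cauchy in $H^{-a}$ by (13), and they are bounded in total variation. They therefore converge to a signed measure on $T$. By (13), the limit does not depend on the approximation and satisfies the same inequality. The last statement follows from the bound $\mathbb E\,d_H(X_N,T)=O((\log N/N)^{1/b})$, which holds under the stated mass condition [11]. ∎

The limit depends on the support of $\mu$ alone. Sampling one part of a shape more heavily does not change its limiting credit.

## 6 From homology classes to the data

It remains to connect SweepSHAP with LandscapeSHAP and to compute it.

### 6.1 The credit of an individual class

Fix a landscape model and a floor $\rho>0$. For a diagram with points $I_i$, let $\varphi_i$ be their LandscapeSHAP values. These are the Shapley values of the game that evaluates the model on subdiagrams [14]. Let $\Phi(S)=\sum_i\varphi_i\delta_{I_i}$ be the resulting measure for $D^\rho(S)$. Sweeping this measure-valued game gives a signed measure on $\Omega\times\mathbb R^2$:
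$$\Gamma_X=\sum_{x\in X}\delta_x\otimes\mathbb E\big[\Phi(S_x\cup\{x\})-\Phi(S_x)\big].$$

**Theorem 6.1.** *Let $\rho>0$. The marginals of $\Gamma_X$ are the SweepSHAP measure $\Psi_X$ and the LandscapeSHAP measure $\Phi(X)$. For nonempty clouds $X,Y$, every $\zeta\in H^a$, and every bounded Lipschitz function $w$ on the birth–death plane,*
$$\Big|\int\zeta\otimes w\;d(\Gamma_X-\Gamma_Y)\Big|\le C\,\|\zeta\|_{H^a}\big(\|w\|_\infty+\operatorname{Lip}w\big)\,d_H(X,Y).$$
*The constant $C$ depends only on $a,d,p,R,\rho$ and $L$.*

*Proof.* The total mass of $\Phi(S)$ is $F(S)$, which gives the first marginal. Telescoping along each sweep gives the second.

Every bar longer than $2\rho$ contains $[r-\rho/2,r+\rho/2]$ for some $r\in\rho\mathbb Z\cap[0,2R]$. By (5) with floor $\rho/2$, all diagrams $D^\rho(S)$ therefore have at most $n_0$ points, where $n_0$ depends only on $d,p,R,\rho$.

Put $G_w(D)=\sum_iw(I_i)\varphi_i$. Take an optimal matching of cost $\eta$ between two such diagrams, padding with diagonal points, which are null players. There are at most $2n_0$ matched pairs. Each coalition value changes by at most $L\eta$, so each $\varphi_i$ changes by at most $2L\eta$, as in [14]. Also $|\varphi_i|\le2LR$. Measuring $\operatorname{Lip}w$ in the maximum norm, we obtain
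$$|G_w(D)-G_w(D')|\le4n_0L\big(\|w\|_\infty+R\operatorname{Lip}w\big)\eta.$$

The proof of Theorem 5.4(a) uses the Lipschitz bound only on the diagrams $D^\rho(S)$, so it applies to $G_w$. The SweepSHAP measure of $G_w$ is $\Gamma_X$ integrated against $w$, and the inequality follows. ∎

Suppose that $w$ equals $1$ at one point of $D^\rho(X)$ and $0$ at the others. We then obtain a stable allocation on the data whose total is exactly the LandscapeSHAP credit of that point, counted with multiplicity. No representative cycle has to be chosen.

### 6.2 Computation

Following a whole sweep would require one diagram for each data point. Formulas (1) and (12) reduce this to one diagram per sample.

**Algorithm 1 (SweepSHAP heatmap).**

*Input:* a cloud $X$, the function $F$, a number of samples $n$, and the points $z$ at which the heatmap is wanted.

1. Compute $F(X)$.
2. For $k=1,\dots,n$, independently:
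   - sample a copy $u_k$ of the field at $X$ and at the requested points;
   - put $A_k=\max_X|u_k|$ and draw $t_k$ uniformly from $[-A_k,A_k]$;
   - put $s_k=A_k\big(2F(X\cap\{u_k>t_k\})-F(X)\big)$.
3. Return $\tilde h(z)=\frac1n\sum_ks_ku_k(z)$.

**Theorem 6.2.** *For every model and every $\rho\ge0$, the estimate $\tilde h$ is unbiased and*
$$\mathbb E\sup_{z\in\Omega}|\tilde h(z)-h_X(z)|\le\frac{CL}{\sqrt n},$$
*where $C$ depends only on $a,d,R$.*

*Proof.* By (1), $\mathbb E[s_k\mid u_k]=\hat v_X(u_k)$. So $\tilde h$ is unbiased by (12). Moreover $|s_k|\le3LR\sup_\Omega|u_k|$, and hence
$$\mathbb E\|s_ku_k\|_{C^1(\Omega)}^2\le9L^2R^2\,\mathbb E\|u\|_{C^1(\Omega)}^4<\infty.$$
The Sobolev space $W^{1,d+1}(\Omega)$ embeds continuously in $C(\Omega)$ and has type $2$. The latter means that independent centered variables in it satisfy $\mathbb E\|\sum_k\xi_k\|^2\le C\sum_k\mathbb E\|\xi_k\|^2$. Apply this to $\xi_k=s_ku_k-h_X$. ∎

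In cases (a) and (b), we may first keep a single point of $X$ in each occupied cube of a grid of side $\eta$. By Theorem 5.4, this changes the heatmap by $O(\eta)$. After this one pass through the data, expected accuracy $O(\eta)$ requires $O(\eta^{-2})$ diagrams of clouds with $O(\eta^{-d})$ points.

## 7 Discussion

Shapley's Symmetry axiom treats every record as an independent contributor, whereas persistent homology responds to the shape that the records describe. Theorem 3.1 shows that this mismatch rules out Hausdorff stability. Replacing Symmetry with geometric axioms leads to SweepSHAP, which is Lipschitz under the hypotheses of Theorem 5.4 and, with a noise floor, is compatible with LandscapeSHAP.

Two limitations should be kept in mind. Uniqueness is relative to the kernel, which the user must choose. Also, the stable quantities are the credits of smooth regions. Individual points in a tight cluster may receive quite different shares of its total, a tension that already appears for weighting functions [5]. We close with three questions.

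1. Is the logarithm in dimension three necessary? Example 4.5 shows that our count of bars is sharp, but a model with finitely many layers sees only a few bars at each scale.
2. Is there an intrinsic rule for Vietoris–Rips persistence that is Lipschitz in the Gromov–Hausdorff distance? Our comparison of two clouds uses one field on a common ambient space.
3. Can $\Psi_T$ be described explicitly for a smooth shape $T$? Its relation to curvature measures [9] would be of particular interest for the curvature regression studied in [14].
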